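# A Short Proof That Order-Preserved Cross-Validation Counts the Jumps of a Regression Curve

Claude

*Autonomous unpublished manuscript*

This note proves the selection consistency of the COPS criterion, which is Theorem 1 of Wang, Zou and Qiu (2021), hereafter WZQ. We follow the formulation in their supplement. A single Taylor expansion of a moment generating function replaces their use of Bernstein's inequality, the Berry–Esseen theorem and Gaussian tail bounds. It also handles all competing numbers of jumps at once. The assumptions listed by WZQ omit two conditions on which their argument relies. We add these, and show in Section C that the theorem is false if either is dropped.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $A_n\gtrsim B_n$ if $A_n\ge cB_n$ for all large $n$, and $A_n\sim B_n$ if also $B_n\gtrsim A_n$. All order terms are uniform in the locations and indices involved.

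## A Assumptions

The odd and even samples are
$$Y_{2i-1}=f(t_i^O)+U_i,\qquad Y_{2i}=f(t_i^E)+V_i,\qquad i=1,\dots,n,$$
where $t_i^O=(i-1/2)/n$ and $t_i^E=i/n$. The errors are i.i.d. with mean zero and fixed variance $\sigma^2>0$. The curve is
$$f(t)=g(t)+\sum_{j=1}^{J^*}\{\delta_j^*+\kappa_j(t-t_j^*)\}\,\mathbb I(t\ge t_j^*),$$
where $0=t_0^*<\dots<t_{J^*+1}^*=1$. The smooth part $g$ is fixed. The number of jumps, their locations, their sizes $\delta_j^*$ and the changes of slope $\kappa_j$ may vary with $n$.

Given a kernel $K$ and a bandwidth $h$, let $K_+(u)=K(u)\mathbb I(0\le u\le1)$, $K_-(u)=K(-u)\mathbb I(-1\le u<0)$ and $u_i=(t_i^O-t)/h$. The difference of the two one-sided local linear fits is
$$\widehat\delta^O(t)=\sum_i\Big(\frac{w_i^+}{\sum_l w_l^+}-\frac{w_i^-}{\sum_l w_l^-}\Big)Y_{2i-1},$$
where $w_i^\pm=(s_2^\pm-s_1^\pm u_i)K_\pm(u_i)$ and $s_r^\pm=\sum_iu_i^rK_\pm(u_i)$. The even sample gives $\widehat\delta^E(t)$ in the same way.

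Let $\mathcal G$ consist of the design points in $[h,1-h]$ (odd, even or both). The candidate $\widehat t_j$ maximizes $|\widehat\delta^O|$ over the *survivors* $\mathcal G\setminus\bigcup_{k<j}[\widehat t_k-h,\widehat t_k+h]$. The search makes a prescribed number $\bar J\ge J^*$ of steps. If it exhausts $\mathcal G$ sooner, $\bar J$ is reset to the number of steps made, so that always $\bar J\le1/h$. The estimator $\widehat J$ minimizes
$$\mathcal C(J)=\sum_{j\le J}\{\widehat\delta^E(\widehat t_j)-\widehat\delta^O(\widehat t_j)\}^2+\sum_{J<j\le\bar J}\{\widehat\delta^E(\widehat t_j)\}^2 .$$

Put $\mu_r=\int_0^1u^rK(u)\,du$ and $\widetilde K(u)=(\mu_2-\mu_1u)K(u)/(\mu_2-\mu_1^2)$.

**Assumption 1** (*Noises*). $\mathbb E|U_1|^\theta\le C$ for some $\theta>2$.

**Assumption 2** (*Kernel*). $K$ is a probability density on $[0,1]$, is Lipschitz there, and has $K(0)>0$.

**Assumption 3** (*Bandwidth*). $h\to0$, $nh\to\infty$ and $nh^5=o(\log n)$.

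**Assumption 4** (*Jump distance*). $\min_{0\le j\le J^*}(t_{j+1}^*-t_j^*)/h\to\infty$.

**Assumption 5** (*Smoothness*). $g$ has a Lipschitz derivative.

**Assumption 6** (*Jump magnitudes*). $\max_j|\delta_j^*|=O(1)$ and $\min_j|\delta_j^*|\sqrt{nh/\log n}\to\infty$.

**Assumption 7** (*Peak shape*). (a) $\int_0^1|\widetilde K|<3$; (b) $\max_jh|\kappa_j/\delta_j^*|\to0$.

Assumptions 1–6 are Assumptions S.1–S.6 of WZQ, with the first and fifth slightly relaxed. Assumption 7 makes the noiseless response to a jump peak at that jump, as their Lemma S.4 requires.

Part (a) holds for every nonincreasing kernel, including the uniform, triangular and Epanechnikov kernels. Such a kernel is a mixture of uniform densities on intervals $[0,z]$, so $\mu_1^2\le3\mu_2/4$. The Cauchy–Schwarz inequality then gives $(\int|\widetilde K|)^2\le\mu_2/(\mu_2-\mu_1^2)\le4$. Part (b) holds whenever $f$ is fixed, and whenever $f'$ has no jumps.

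**Theorem 1.** *Let Assumptions 1–7 hold, and let $nh\sim n^\eta$ for some $\eta>2/\theta$. Then, for every choice of $\bar J\ge J^*$,*
$$\Pr\{\mathcal C(J)>\mathcal C(J^*)\text{ for all }J\le\bar J\text{ with }J\ne J^*\}\to1 .$$
*In particular, $\Pr(\widehat J=J^*)\to1$. It is enough that $nh\gtrsim n^\eta$, provided that either $nh^5=O(1)$ or $\bar J-J^*\le h^{-\gamma}$ for a fixed $\gamma<1$.*

The rate $nh\sim n^\eta$ with $\eta>2/\theta$ is the one that WZQ use for their Lemma S.2. With Assumption 3 it forces $nh^5=O(1)$, so it suffices to prove the last assertion. Section C shows that the proviso in that assertion cannot be deleted.

Order-preserved splitting for this purpose comes from Zou, Wang and Li (2020). We keep the basic idea of that paper and of WZQ: a spurious candidate looks large only in the sample that selected it. WZQ compare each $J$ with $J^*$ separately. Pein and Shah (2021) discuss the difficulty of letting $J^*$ and $\bar J$ diverge in the piecewise constant model.

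The individual devices below are classical. Two-sided exponential estimates for bounded summands go back to Kolmogorov (1929), and the second moment argument to Paley and Zygmund (1932). The role of $K(0)>0$ appears in Loader (1996). Localization through increments of partial sums is standard for moving sums (Eichinger and Kirch, 2018), as is the use of Jensen's inequality to bound large order statistics (Boucheron, Lugosi and Massart, 2013).

## B Proofs

We quote two textbook inequalities. For a centered random walk $(R_r)$ with bounded steps, Doob's $L^2$ inequality gives $\mathbb E\max_{0\le r\le q}e^{R_r}\le4\,\mathbb Ee^{R_q}$. By Chernoff's bound, a sum of independent indicators with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$.

### B.1 Signal and noise

Write $m=nh$ and $\lambda=\sqrt{\log n}$. Let $L(u)$ equal $\widetilde K(u)$ on $(0,1]$, $-\widetilde K(-u)$ on $(-1,0]$, and zero elsewhere. This function is left-continuous, has bounded variation, and is orthogonal to $1$, $u$ and $u^2$. Rescale the data so that $\sigma^2\int L^2=1$.

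Since $\eta\theta>2$, Markov's inequality shows that, with probability tending to one, no error exceeds $\sqrt m/\log n$ in modulus. Adding a constant to all errors leaves the statistics unchanged. We therefore truncate and recenter the errors. From now on they are i.i.d., centered and bounded by $2\sqrt m/\log n$, with variance $\sigma^2+o(1)$.

Riemann sums give $s_r^\pm=m(\pm1)^r\mu_r+O(1)$. Hence the weights in $\widehat\delta^O(t)$ differ from $L(u_i)/m$ by $O(1/m)$ in $\ell^1$ norm. They annihilate affine functions exactly, and on each window $f$ is an affine function plus a function of uniformly bounded size and variation. The same holds for the even sample. Thus, on $\mathcal G$,
$$X(t):=\sqrt m\,\widehat\delta^O(t)=b(t)+\zeta(t)+o(1),\qquad Z(t):=\sqrt m\,\widehat\delta^E(t)=b(t)+\xi(t)+o(1),\tag{1}$$
with nonrandom bounds on the remainders. Here
$$b(t)=\sqrt m\int L(u)f(t+hu)\,du,\qquad\zeta(t)=m^{-1/2}\sum_iL\{(t_i^O-t)/h\}U_i,$$
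and $\xi$ is the even counterpart of $\zeta$. Both noise terms have variance $1+o(1)$.

*The signal.* With $d_j=\sqrt m\,\delta_j^*$, we have
$$b(t)=\beta(t)+\sum_jd_j\psi_j\{(t-t_j^*)/h\},\qquad\beta(t)=\sqrt m\int L(u)g(t+hu)\,du .$$
Assumptions 3, 5 and 6 give
$$|\beta|+h|\beta'|\le C\sqrt{nh^5}=o(\lambda),\qquad\min_j|d_j|/\lambda\to\infty.\tag{2}$$
The profile is $\psi_j=\psi+(h\kappa_j/\delta_j^*)\phi$, where $\psi(x)=\int_{|x|}^1\widetilde K$ and $\phi(x)=\int L(u)(x+u)_+\,du$ for $|x|\le1$. Both functions are Lipschitz and vanish outside $(-1,1)$, and $\phi(0)=0$.

On $[0,1]$, the function $\psi$ starts at $1$ with slope $-\widetilde K(0)<0$. It falls to $(1-\int|\widetilde K|)/2$ and then rises to $0$. Assumption 7 therefore gives, for large $n$,
$$\psi_j(x)=1+O(|x|),\qquad|\psi_j(x)|\le\min\{1-c|x|,\ C(1-|x|)\},\qquad|x|\le1.\tag{3}$$

*The noise.* Let $R$ be any linear combination of the errors with coefficients $O(\lambda/\sqrt m)$. Its summands are uniformly $o(1)$. Applying $e^y=1+y+\{1/2+o(1)\}y^2$ to each summand yields
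$$\log\mathbb Ee^{R}=\{1/2+o(1)\}\operatorname{var}(R).\tag{4}$$
In particular, $\Pr\{|\zeta(t)|>2\lambda\}\le2n^{-2+o(1)}$, and likewise for $\xi$. Since $|\mathcal G|\le2n$, the events
$$\Omega=\{\max_{\mathcal G}|\zeta|\le2\lambda\},\qquad\Omega'=\{\max_{\mathcal G}|\xi|\le2\lambda\}$$
have probability tending to one.

### B.2 Proof of Theorem 1

With $X_j=X(\widehat t_j)$ and $Z_j=Z(\widehat t_j)$, the criterion has increments
$$m\{\mathcal C(j)-\mathcal C(j-1)\}=X_j(X_j-2Z_j).\tag{5}$$
For $1\le k\le\bar J-J^*$, let $\sum_{(k)}$ denote summation over $J^*<j\le J^*+k$, and set
$$S_k=\sum\nolimits_{(k)}X_j^2,\qquad\ell_k=\log\{1+1/(kh)\}\ge\log2 .$$
We show that the first $J^*$ candidates find the jumps. The next $k$ candidates then have total squared signal $o_p(k\ell_k)$, whereas $S_k\gtrsim k\ell_k$.

Let $I_j=[t_j^*-h,t_j^*+h]$, and let $\tau_j$ be a grid point nearest to $t_j^*$. Fix $\rho\in(0,1]$ and put
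$$\omega_j=\max\{|\zeta(t)-\zeta(\tau_j)|:t\in\mathcal G,\ |t-\tau_j|\le\rho h\}.$$
On $\Omega$ we have $\omega_j\le4\lambda$. The constants $c$ and $C$ below do not depend on $\rho$.

**Lemma 1.** *On $\Omega$, for large $n$, each $I_j$ contains exactly one of the first $J^*$ candidates, and $\min_{j\le J^*}|X_j|/\lambda\to\infty$. After $I_j$ has been visited, every survivor $t\in I_j$ satisfies*
$$|b(t)-\beta(t)|\le C\omega_j+o(1).\tag{6}$$

*Proof.* Suppose that fewer than $J^*$ steps have been made, that they visited distinct intervals $I_j$, and that (6) holds in those intervals. Then $|X|=O(\lambda)$ at all survivors outside the unvisited intervals. The unvisited intervals are intact by Assumption 4, and $X(\tau_j)=d_j+O(\lambda)$. So the next candidate $\widehat t=t_j^*+hx$ lies in an unvisited $I_j$, and
$$|X(\widehat t)|\ge|X(\tau_j)|=|d_j|+O(\lambda).$$
By (3), $|d_jx|=O(\lambda)$, so $x=o(1)$. Consequently $|\widehat t-\tau_j|\le\rho h$, and $X(\widehat t)$ and $X(\tau_j)$ both have the sign of $d_j$. Subtracting them and using (1)–(3) gives
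$$c|d_jx|\le\omega_j+|\beta(\widehat t)-\beta(\tau_j)|+o(1)\le\omega_j+o(|d_jx|)+o(1).$$
Here the rounding of $t_j^*$ to $\tau_j$ costs only $O(|d_j|/m)=o(1)$.

A survivor $t_j^*+hy\in I_j$ has $|y-x|>1$, and hence $1-|y|<|x|$. Thus $|d_j\psi_j(y)|\le C|d_jx|$, which proves (6) and completes the induction. □

**Lemma 2.** *Uniformly in $k$, $\sum_{(k)}b(\widehat t_j)^2=o_p(k\ell_k)$.*

*Proof.* We treat $b-\beta$ first. Write $L(v)=\nu([v,\infty))$ for a finite signed measure $\nu$, and let $W(t)=m^{-1/2}\sum_{t_i^O\le t}U_i$. Then $\zeta(t)=\int W(t+hu)\,\nu(du)$, so
$$\omega_j\le\int\sup_{|v|\le\rho h}|W(\tau_j+hu+v)-W(\tau_j+hu)|\;|\nu|(du).$$
The integrand is the largest of four random walk maxima (two directions and two signs), each over at most $\rho m+1$ steps. Jensen's inequality, Doob's inequality and (4) give
$$\mathbb Ee^{s\omega_j}\le16e^{C_1\rho s^2},\qquad0\le s=O(\lambda),\tag{7}$$
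where $C_1$ depends only on $K$. Hence $\Pr(\omega_j>x)\le16e^{-x^2/(4C_1\rho)}$ for $0\le x\le4\lambda$. Integrating this tail shows that $Q_j=\min(\omega_j,4\lambda)^2/(8C_1\rho)$ has $\mathbb Ee^{Q_j}\le17$.

Assumption 4 implies $hJ^*\to0$, so $\sum_je^{Q_j}\le1/h$ with probability tending to one. Take any set $A$ of at most $k$ jumps and pad $(Q_j)_{j\in A}$ with zeros to length $k$. On the last event, convexity gives
$$\exp\Big(k^{-1}\sum_{j\in A}Q_j\Big)\le\frac{k+1/h}{k}=e^{\ell_k}.$$
The survivors in a visited $I_j$ span a length of at most $h$, so they include at most one later candidate. By (6), with probability tending to one,
$$\sum\nolimits_{(k)}\{b(\widehat t_j)-\beta(\widehat t_j)\}^2\le\{C\rho+o(1)\}k\ell_k\quad\text{for all }k.$$
This suffices because $\rho$ is arbitrary.

It remains to treat $\beta$. If $\bar J-J^*\le h^{-\gamma}$, then $\ell_k\gtrsim\log(1/h)\gtrsim\lambda^2$ by Assumption 3, and (2) finishes the proof.

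If $nh^5=O(1)$, then $B_n(s)=\max\{|\beta(t)|:t\in\mathcal G,\ |t-s|\le2h\}$ is uniformly bounded. Since $L$ annihilates quadratics, $B_n(s)\to0$ wherever $g''(s)$ exists, which is almost everywhere. Thus $\epsilon_n=\int_0^1B_n^2\to0$. The candidates are more than $h$ apart, so $\sum_{(k)}\beta(\widehat t_j)^2\le\min(Ck,\epsilon_n/h)$. The first bound is $o(k\ell_k)$ when $kh\le\sqrt{\epsilon_n}$, and the second is $o(k\ell_k)$ otherwise. □

**Lemma 3.** *With probability tending to one, $S_k\ge ck\ell_k$ for all $k$.*

*Proof.* For $t\in\mathcal G$ and $1\le x\le\lambda$, the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{4x\zeta(t)}\le e^{4x^2}+\big[\mathbb Ee^{8x\zeta(t)}\Pr\{\zeta(t)\ge x\}\big]^{1/2}.$$
By (4), the two expectations are $e^{\{8+o(1)\}x^2}$ and $e^{\{32+o(1)\}x^2}$. Hence $\Pr\{\zeta(t)\ge x\}\ge e^{-17x^2}$ for large $n$, and the same holds for $-\zeta(t)$. Choosing the sign to match that of $b(t)$, we obtain
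$$\Pr\{|X(t)|\ge x/2\}\ge e^{-17x^2}.\tag{8}$$

For each multiple of $3h$ in $[h,1-h]$ take a nearest grid point, and discard those within $2h$ of a jump. The resulting set $T$ has $N\sim1/h$ points, and the variables $X(t)$, $t\in T$, are independent. On $\Omega$, the first $J^*$ steps delete no point of $T$, and each later step deletes at most one. So $|X_{J^*+k}|$ is at least the $k$th largest value of $|X|$ on $T$.

For $k\le k_0=\lfloor e^{-34}N\rfloor$, put $x_k=\{\log(N/k)/34\}^{1/2}$. By (8), the number of $t\in T$ with $|X(t)|\ge x_k/2$ has mean at least $\sqrt{Nk}\ge2k$. By Chernoff's bound, this number is at least $k$ for every $k\le k_0$, except with probability at most $Ne^{-\sqrt N/8}\to0$.

Since $|X_j|$ is nonincreasing in $j$, it follows that $S_k\ge kx_k^2/4\gtrsim k\ell_k$ for $k\le k_0$. For $k>k_0$, we have $S_k\ge S_{k_0}\gtrsim1/h\ge k\ell_k$. □

**Proof of Theorem 1**

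On $\Omega\cap\Omega'$, (1) gives $Z_j-X_j=O(\lambda)$. By Lemma 1, the increment (5) is then negative for every $j\le J^*$. This excludes all $J<J^*$.

For $J=J^*+k$, put $R_k=\sum_{(k)}X_j\xi(\widehat t_j)$. Summing (5) and applying the Cauchy–Schwarz inequality with Lemmas 2 and 3 gives, uniformly in $k$,
$$\begin{aligned}m\{\mathcal C(J^*+k)-\mathcal C(J^*)\}&=S_k-2\sum\nolimits_{(k)}X_j\{b(\widehat t_j)+o(1)\}-2R_k\\&=\{1+o_p(1)\}S_k-2R_k.\end{aligned}\tag{9}$$

Condition on an odd sample for which $\Omega$ and the bound of Lemma 3 hold. Then $R_k$ is a linear combination of the $V_i$, and each $V_i$ enters the windows of at most two candidates. By Lemma 1, $X_j=O(\lambda)$ for $j>J^*$. So the coefficients of $R_k$ are $O(\lambda/\sqrt m)$, and its conditional variance is at most $3S_k$. Applying (4) to $R_k/16$ yields
$$\Pr(R_k\ge S_k/4\text{ for some }k\mid U_1,\dots,U_n)\le\sum_ke^{-S_k/128}\le\sum_{1\le k\le1/h}e^{-ck\ell_k}.$$
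In the last sum, the $k$th term tends to zero and is at most $2^{-ck}$, so the sum tends to zero. Thus, with probability tending to one, (9) is positive for all $k$. □

## C Additional examples

These examples show that none of the added conditions can be deleted. They are not used in the proof. Each has Gaussian errors and a single jump at $1/2$, satisfies Assumptions S.1–S.6 of WZQ, and obeys the representation (1).

In the first two examples, $g=0$, $h=n^{-1/5}$ and $\bar J\ge2$, and consistency fails for the same reason. For some $A_n$ with $A_n/\lambda\to\infty$, the function $b(1/2+hx)/A_n$ converges uniformly to a continuous function $p$ supported on $[-1,1]$. This limit is a polynomial on $[0,1]$, $|p|$ is even, and $|p(0)|<\max|p|$.

With probability tending to one, the first candidate then has $|x|\ge a$ for a fixed $a\in(0,1)$. One of the intervals $\pm(1-a,1)$ survives, so $|X_2|\gtrsim A_n$. Since $Z_2-X_2=O(\lambda)$, (5) gives $\mathcal C(2)<\mathcal C(1)$. Hence $\Pr(\widehat J=J^*)\to0$.

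**Example I** (*Assumption 7(a) fails*). Let $\delta_1^*=1$, $\kappa_1=0$ and $K(u)=3(1-\epsilon)u^2+\epsilon$. Here $A_n=\sqrt m$ and $p=\psi$. At $\epsilon=0$ we have $\psi(x)=1-16|x|^3+15x^4$ on $[-1,1]$, and $\psi(4/5)=-1.048$. By continuity, $\max|\psi|>1=\psi(0)$ for a small fixed $\epsilon>0$.

**Example II** (*Assumption 7(b) fails*). Let $K\equiv1$, $\delta_1^*=n^{-3/10}$ and $\kappa_1=1$. Here $A_n=\sqrt m\,h$ and $p(x)=\phi(x)=x(1-|x|)^2$ on $[-1,1]$.

**Example III** (*The proviso in Theorem 1 fails*). Let $K\equiv1$, $\delta_1^*=1$, $\kappa_1=0$ and $nh^5=\sqrt{\log n}$, and run the search to exhaustion. Put $g(t)=\sum_rr^{-2}h_r^2\sin(\pi t/h_r)$, where $h_r$ is the bandwidth at sample size $n_r$. This function is twice continuously differentiable. If $n_r$ grows fast enough, then at $n=n_r$ all terms but the $r$th contribute a total of $o(1)$ to $\beta$, and
$$\beta(t)=a_r\cos(\pi t/h)+o(1),\qquad a_r=(4/\pi)r^{-2}(\log n_r)^{1/4}\to\infty.$$

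The argument for (7), with $\rho=1$, bounds the expected maxima of $\zeta^2$ and $\xi^2$ on every interval of length $h$ by a constant. Therefore $m\,\mathcal C(\bar J)=\sum_j(X_j-Z_j)^2=O_p(1/h)$.

On the other hand, with probability tending to one, $|X|\ge a_r/2$ on at least half of the set $T$ in Lemma 3. Then $\sum_{j>1}X_j^2\gtrsim a_r^2/h$, and
$$m\,\mathcal C(1)\ge\sum_{j>1}Z_j^2\ge ca_r^2/h-O_p(1/h).$$
So $\Pr(\widehat J=J^*)\to0$ along the sequence $n_r$.
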